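# The length of a Steiner tree of maximum Net Present Value

Claude

*Autonomous unpublished manuscript*

**Abstract** A tree that maximizes Net Present Value (NPV) accepts extra length in order to reach its terminals early. We determine how much extra length it can require, in the model with straight edges, sequential construction and no gradient constraint. For a root and $n$ valued terminals in a Euclidean space of fixed dimension at least two, the worst-case ratio of its length to that of a Steiner minimal tree is $\Theta(\ln n/\ln\ln n)$. The upper bound holds for all positive values and rates, whether the construction order is prescribed or optimized. The lower bound holds in the plane, with equal values and any given positive rates. For three terminals the sharp bound is $\sqrt5/2$. The main step is to show that an optimal tree cannot keep branching at every scale near terminals that are almost collinear.

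**Keywords** Discounted Steiner trees · Net Present Value · Grade-of-service networks · Worst-case length

## 1 Introduction

A Steiner minimal tree is a shortest network joining a given set of terminals. When construction takes time and the terminals yield revenue, a longer network may be preferable because it brings the revenue forward. In an underground mine, the additional length is tunnel that is excavated only because of discounting.

Sirinanda, Brazil, Grossman, Rubinstein and Thomas [1] called a tree of maximum Net Present Value (NPV) a *discounted Steiner tree*. They located its junction for three terminals and measured the NPV gained over the classical junction. Later papers added a gradient constraint [2] and a second junction [3]. We ask about the other side of this comparison: how much longer than a Steiner minimal tree can a discounted Steiner tree be?

We know of no earlier study of this ratio. Expanding search [4] and grade-of-service Steiner trees [5] have related objectives, but the aim there is to optimize the objective, not to bound the length of the optimum. The closest bounds concern the greedy tree, which joins each terminal in turn to the nearest point already built. For three terminals this is the infinite-discount limit described in [1, Lemma 4]. Its length ratio is $O(\ln n)$ [6,7], and Alon and Azar [7] proved a lower bound of $\Omega(\ln n/\ln\ln n)$ in the plane. These results do not transfer directly, since a discounted Steiner tree bends its early edges towards terminals that it will serve later.

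We prove that, in every fixed dimension at least two, the worst-case ratio for discounted Steiner trees is $\Theta(\ln n/\ln\ln n)$ (Theorems 4 and 5). The lower bound needs only terminals of equal value. The upper bound passes to the greedy tree as a limiting case, where it improves the $O(\ln n)$ bound. We also give explicit bounds for three terminals, and for mines that are small compared with the length scale of the discounting. As in [1], edges are straight and their gradients are unconstrained.

Section 2 sets up the model and proves the explicit bounds. Section 3 describes the local structure of an optimal tree, and Section 4 treats terminals near a line. Section 5 combines this with a theorem of Jones and Okikiolu to obtain the upper bound. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Problem formulation

Let $N=\{p_0,\dots,p_n\}$ be distinct terminals in $\mathbb R^d$, where $d\ge2$ denotes the dimension. The root is $p_0$, and $p_i$ has value $V_i>0$ for $i\ge1$. The cost rate is $C>0$, the development rate is $D>0$, and $r>1$ is one plus the discount rate. Put
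$$\delta=\frac{\ln r}{D},\qquad V_c=\frac{CD}{\ln r}.$$
We write $|\cdot|$ for length and $L$ for the length of a Steiner minimal tree on $N$. Constants in $O(\cdot)$ depend only on $d$.

A *design* is a finite tree $T$ with straight edges, whose nodes include $N$ and whose leaves are terminals. Its other nodes are *Steiner points*. Number the terminals in construction order. Let $T_i$ be the smallest subtree containing $p_0,\dots,p_i$, and let $t_i=|T_i|$. Then
$$NPV=\sum_{i=1}^nV_ie^{-\delta t_i}+V_ce^{-\delta t_n}-V_c. \tag{1}$$
For $n=2$ this is the objective of [1].

A *discounted Steiner tree* maximizes (1), either for a prescribed order or over all orders. A maximizer over all orders is also a maximizer for its own order, so upper bounds need only be proved for a prescribed order.

No $t_i$ increases if we straighten the tree at a Steiner point of degree two, or project the nodes onto the convex hull of $N$. A maximizer therefore exists by compactness. We contract edges of length zero and suppress Steiner points of degree two, leaving fewer than $2n$ edges.

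**Theorem 1** *For three terminals, every discounted Steiner tree satisfies $|T|\le(\sqrt5/2)L$. The constant is best possible.*

*Proof* Let $b=|p_0p_1|$. Building the segment $p_0p_1$ and then a shortest link to $p_2$ gives the least possible $t_1$. Since (1) is strictly decreasing in $t_1$ and $t_2$, the tree $T$ is no longer than this design.

Let $s$ be the junction of the Steiner minimal tree, possibly a terminal, and let $a$ be its distance from the segment. If the nearest point of the segment is interior, then
$$|p_0s|+|p_1s|\ge\sqrt{b^2+4a^2}\ge 2(b+a)/\sqrt5.$$
Otherwise $|p_0s|+|p_1s|\ge b+a$. In both cases $|T|\le b+a+|sp_2|\le(\sqrt5/2)L$.

For sharpness take $p_0=(-1,0)$, $p_1=(1,0)$ and $p_2=(0,1/2)$, so that $L\le\sqrt5$. Letting $V_1\to\infty$ forces $t_1\to2$. The junction then approaches the segment, and $\liminf|T|\ge5/2$. □

For general $n$ we use a weighted problem, the grade-of-service problem of [5]. Given $w_1>\dots>w_n>0$, a *minimum graded tree* is a design that minimizes $\sum_i w_i(t_i-t_{i-1})$. Give each edge $e$ of the path $T_i\setminus T_{i-1}$ the weight $w(e)=w_i$. The quantity minimized is then the *cost* $\sum_e w(e)|e|$.

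More generally, call a finite network with edge weights *feasible* if each $p_i$ is joined to $p_0$ by a path whose weights are all at least $w_i$.

**Lemma 1**

*(I) No feasible network costs less than a minimum graded tree.*

*(II) A discounted Steiner tree is a minimum graded tree for the weights*
$$w_i=\sum_{j\ge i}V_je^{-\delta t_j}+V_ce^{-\delta t_n}. \tag{2}$$

*Proof* (I) In a feasible network, build a design by following a permitted path from each $p_i$ in turn until it meets the tree already built. This design costs no more than the network.

(II) Let another design have lengths $t_i'$. The inequality $e^{-\delta t'}\ge e^{-\delta t}(1-\delta(t'-t))$ and summation by parts give
$$0\ge NPV'-NPV\ge\delta\sum_iw_i(t_i-t_{i-1})-\delta\sum_iw_i(t_i'-t_{i-1}').\qquad\square$$

**Theorem 2** *If $L<D/\ln r$, then every discounted Steiner tree satisfies*
$$\frac{|T|}{L}\le\frac{1+\ln(1+V/V_c)}{1-\delta L},\qquad\text{where } V=\sum_iV_i.$$

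*Proof* Let $\Phi(\theta)$ be the cost of the edges of weight at most $\theta$. Replacing them by a Steiner minimal tree of weight $\theta$ gives a feasible network, so $\Phi(\theta)\le\theta L$. Hence
$$|T|=\frac{\Phi(w_1)}{w_1}+\int_{w_n}^{w_1}\frac{\Phi(\theta)}{\theta^2}\,d\theta\le L\Big(1+\ln\frac{w_1}{w_n}\Big).$$
By (2), $w_1/w_n\le(1+V/V_c)e^{\delta|T|}$. Substitution and rearrangement give the result. □

## 3 Local structure of the tree

In Sections 3 to 5, $T$ is any minimum graded tree. *Descending* means moving away from the root, and *above* and *below* refer to this order. Weights do not increase along descending paths. Two parts of $T$ *overlap* if they share a piece of an edge of positive length.

At a Steiner point, exactly one child edge has the same weight as the parent edge. We call it the *main edge*, and call any other child edge a *branch*. The next lemma applies the classical splitting argument for Steiner points and extends the angle property of [1, Theorem 3].

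**Lemma 2** *Every Steiner point has degree three. Let $v,v_1,v_2$ be the descending unit directions of the parent edge, the main edge and the branch. Let $\rho\in(0,1)$ be the ratio of the branch weight to the parent weight. Then*
$$v=v_1+\rho v_2,\qquad v\cdot v_2=\rho/2,\qquad v_1\cdot v_2=-\rho/2. \tag{3}$$

*Proof* For each edge at the Steiner point, multiply its outward unit vector by its weight. Call these vectors $f_0$ for the parent edge, $f_1$ for the main edge, and $f_2,\dots,f_k$ for the branches, with $f_2$ the heaviest branch. Put $w=|f_0|=|f_1|$. Stationarity gives $\sum_j f_j=0$.

Move the ends of two edges slightly to a new node, and join this node to the old one by an edge of weight $w$. The network remains feasible, so the first variation gives $|f_i+f_j|\le w$. For the pair $f_0,f_1$, a new edge of weight $|f_2|$ suffices, so $|f_0+f_1|\le|f_2|$.

For $j\ge2$ it follows that $f_0\cdot f_j$ and $f_1\cdot f_j$ are at most $-|f_j|^2/2$. Therefore
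$$|f_2|^2\ge|f_0+f_1|^2=-\sum_{j\ge2}(f_0+f_1)\cdot f_j\ge\sum_{j\ge2}|f_j|^2,$$
and $k=2$. Stationarity is now the first identity in (3). The other two follow because $v,v_1,v_2$ are unit vectors. □

In particular, no Steiner point is an extreme point of the convex hull of $T$. Thus $T$ lies in the convex hull of $N$.

When a descending path passes a Steiner point, the child edge that it does not take is its *side edge*. The path *breaks* there if it takes the branch or if $\rho\ge1/2$. By Lemma 2:

> **(B)** At a break, the unit direction of the path changes by a vector of norm at least $1/2$, and the side edge has at least half the weight of the parent edge.

A *run* is a descending path with no terminal and no break in its interior. Its ends may lie inside edges. A run has constant weight, and its subpaths are runs.

**Lemma 3**

*(I) A run with ends $z,z'$ has length at most $2|zz'|$.*

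*(II) If non-overlapping runs $P,P'$ have lower ends $z,z'$, then $\min(|P|,|P'|)\le2|zz'|$.*

*(III) A path with ends $z,z'$ that consists of $k$ runs has length at most $(3^k-1)|zz'|$.*

*Proof* Let $P$ be a run of weight $w$ with lower end $z$. Suppose that the path from the root to $z'$ has weights at least $w$ and does not overlap $P$. Halve the weight of $P$, and add the segment $zz'$ with weight $w$. Terminals at or below $z$ can use the new segment. Terminals reached through side edges of $P$ require weight less than $w/2$. The network is therefore feasible, and
$$|P|\le2|zz'|. \tag{4}$$

In particular (4) holds when $z'$ is at or above the upper end of $P$, which gives (I). For (II), let $P$ be the lighter run. If the weights are equal, both runs lie on one descending path, and we let $P$ be the lower one. In either case (4) applies.

For (III), one of the two end runs has length at most $2|zz'|$. This follows from (4) if one of $z,z'$ is above the other, and from (II) otherwise. Removing that run leaves a path whose ends are at most $3|zz'|$ apart. Induction gives the factor $2+3(3^{k-1}-1)=3^k-1$. □

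For Steiner minimal trees, Cherkashin, Prozorov and Teplitskaya [8] bounded the number of edges in a ball away from the terminals. We need such a bound uniformly in the weights.

**Lemma 4** *If the open ball $B(q,3a)$ contains no terminal, then $O(1)$ edges meet $B(q,a)$.*

*Proof* A run in the closure of $B(q,3a)$ has length at most $12a$. If $j$ non-overlapping such runs have length at least $l$, their lower ends are $l/2$-separated. Comparing volumes gives $j\le(24a/l)^d$. Thus the $j$th longest has length at most $24aj^{-1/d}$, and any $m$ non-overlapping runs in this ball have total length at most $48am^{1-1/d}$.

Suppose that $B(q,2a)$ contains $m\ge1$ Steiner points, and mark them. To each of their child edges that leads down to a marked point, assign a highest such point. This assignment is injective. We can therefore choose $m$ of the $2m$ child edges that lead to no marked point. None of these lies below another.

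Choose one of these edges uniformly at random and descend along the longest run starting with it. At the end of the run choose a child edge by a fair coin, and continue in the same way. Stop on reaching the boundary of $B(q,3a)$. The path must reach this boundary, and it then has length at least $a$.

After $k$ coin tosses there are at most $m2^k$ possible runs. They do not overlap, and each has probability $1/(m2^k)$. Taking the expected length gives
$$a\le48a\sum_{k\ge0}(m2^k)^{-1/d},$$
so $m=O(1)$.

An edge that meets $B(q,a)$ and has no end in $B(q,2a)$ contains a run of length $a$ in the ball. There are $O(1)$ such edges by the first paragraph. □

Let $g(z)$ be the distance from $z$ to $N$. Covering a set by balls of radius $a/3$ centred in it gives the form of Lemma 4 that we shall use most.

> **(W)** If $g\ge a$ on a set that can be covered by $m$ balls of radius $a$, then the set meets $O(m)$ edges and contains length $O(ma)$ of $T$.

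## 4 Terminals near a straight line

Near collinear terminals, (W) allows the tree to have length comparable to that of the line at each dyadic distance from it. In this section we obtain the same bound for many distances together.

Fix a line $\ell$. Let $x(z)$ be the coordinate along $\ell$, and let the *height* $h(z)$ be the distance from $\ell$. Let $U$ be the tube $\{h\le1\}$.

**Lemma 5** *The following hold for runs contained in $\{h\le a\}$.*

*(I) Each run $P$ satisfies $|P|\le2|x(P)|+4a$.*

*(II) Non-overlapping runs $P,P'$ satisfy $|x(P)\cap x(P')|\le8a$.*

*(III) Any $m$ non-overlapping runs in $\{|x|\le R\}$ have total length at most $4R+20am$.*

*Proof* Part (I) follows from Lemma 3(I).

For (II), let the common interval have length $2b$ and midpoint $x_0$. Each run has an initial part of length at least $b$ that ends at a point with $x=x_0$. These two ends are at most $2a$ apart, so Lemma 3(II) gives $b\le4a$.

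For (III), shorten each interval $x(P)$ by $4a$ at both ends. By (II), the remaining intervals have disjoint interiors. Hence $\sum|x(P)|\le2R+8am$, and (I) applies. □

Let $z\in T$ have $h(z)>1$, and choose an edge descending from $z$. Take all descending paths that start along this edge, and stop each at its first point in $U$. If none of them meets a terminal outside $U$, their union is a *pendant tree* with *top* $z$.

In a pendant tree, the ray that continues any edge in the descending direction meets $U$. This is clear for the last edges, and it passes to parent edges by (3) and the convexity of $U$. Consequently $h$ strictly decreases along descending paths, and the pendant tree lies in the convex hull of $U\cup\{z\}$.

**Lemma 6** *There are absolute constants $K>2$ and $A$ with the following property. Every pendant tree whose top has height at least $K$ has a subtree $S$ that contains all its points of height at least $K$, and a run $Q\subseteq S$ with $|S|\le A|Q|$.*

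We call $S$ the *crown* of the pendant tree.

*Proof* Put $A_0=3^{14}$, $\eta=1/(2A_0)$ and $K=2+2/\eta$. Choose orthogonal coordinates $(x,y,\zeta)$, with $\zeta\in\mathbb R^{d-2}$, such that $\ell$ is the $x$-axis and the top has $y>0$ and $\zeta=0$. Throughout the pendant tree, $|\zeta|\le1$ and $y\ge-1$.

Let $S$ be the part with $y\ge K-1$. It contains every point of height at least $K$. Since all edges point towards $U$, the set $S$ is a subtree whose lower leaves have $y=K-1$. Its descending unit directions satisfy
$$v_y<0,\qquad |v_\zeta|\le 2/(K-2)=\eta.$$

Project $S$ onto the $(x,y)$-plane. Each edge makes an angle $\varphi\in(-\pi/2,\pi/2)$ with the negative $y$-axis, measured towards increasing $x$. At a Steiner point, (3) shows that the projected child directions have inner product at most $\eta^2$, so their angles differ. It also shows that the angle of the parent lies strictly between them. Call the child with the smaller angle *left* and the other *right*.

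Along a path that always chooses left, or always chooses right, $\varphi$ is monotone. A unit direction is within $2\eta$ of its normalized projection. By (B), each break therefore changes $\varphi$ by at least $1/2-4\eta>\pi/7$. Such a path consists of at most seven runs.

For each branching point $s$ of $S$, form a path $F_s$ with two arms. One arm leaves $s$ to the left and then always chooses right, ending at a leaf $a_s$. The other leaves to the right and then always chooses left, ending at a leaf $b_s$. The path $F_s$ consists of at most fourteen runs.

If a subpath of $F_s$ has length $l$ and its projected ends are at distance $l'$, then Lemma 3(III) gives $l\le A_0(l'+\eta l)$. Thus $l\le2A_0l'$. In particular, the projected arms meet only at $s$. Both are graphs over the $y$-axis, so the left arm stays to the left, and
$$|F_s|\le2A_0\big(x(b_s)-x(a_s)\big). \tag{5}$$

Order the lower leaves by placing each left subtree before the corresponding right subtree. The pairs $(a_s,b_s)$ are exactly the consecutive pairs, so the sum of (5) telescopes. The first and last leaves are the ends of the always-left and always-right paths $P_-$ and $P_+$ from the top. Every edge of $S$ except the top one lies in some $F_s$. Hence
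$$|S|\le(2A_0+1)(|P_-|+|P_+|).$$
Take $Q$ to be the longest of the at most fourteen runs that form $P_-$ and $P_+$, and put $A=14(2A_0+1)$. □

Some paths near the line lead to distant terminals without entering $U$. To control them, let $h'$ be the derivative of height with respect to arclength along a descending path that avoids $\ell$. On each edge $h'$ is nondecreasing, since $h$ is convex. If a side edge has weight $w^*$ and direction $v^*$, call $-\nabla h\cdot v^*$ its *dip*. By (3),
$$\text{the jump of } wh' \text{ at a Steiner point}=w^*\times\text{dip}. \tag{6}$$
A side edge that starts a pendant tree has positive dip. Thus $wh'$ is nondecreasing along a terminal-free path whose side edges all start pendant trees.

**Theorem 3** *Let $H$ exceed a sufficiently large absolute constant, and let $R=H^6$. Suppose that every terminal in $\{|x|\le2R,\ h\le2R\}$ has height at most $1/2$. Then the length of $T$ in $\{|x|<R,\ 1\le h\le H\}$ is $O(R)$.*

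*Proof* Let $G=\{|x|<R,\ 1<h<R\}$. On the closure of $G$ we have $g\ge h/2$. By (W), heights between $1$ and $K+1$ contribute $O(R)$. We treat the remaining heights in four steps.

*Step 1: decomposition.* An *exit* is a point of height greater than $1$ at which a descending path leaves $G$. It lies on the boundary of the convex cylinder $\{|x|<R,\ h<R\}$, which each edge leaves at most once. Applying (W) to dyadic ranges of height shows that there are $O(\log R)$ exits.

From each exit, follow $T$ towards the root for as long as it stays in $G$. Let $E\subseteq G$ be the union of these paths. Every descending path from a point of $(T\cap G)\setminus E$ leaves $G$ through $U$.

Cutting $E$ at its branching points gives $O(\log R)$ paths whose side edges start pendant trees. On each of them $wh'$ is nondecreasing, so $h'$ changes sign at most once. The part of $E$ with $K+1\le h\le H$ therefore consists of $O(\log R)$ paths on which $h$ is monotone. We call these *corridors*.

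Now take a point of $(T\cap G)\setminus E$ with $K+1\le h<H$, and move towards the root. The height increases until we first reach $h=H$, or $|x|=R$, or a Steiner point on a corridor. The starting point lies in the crown of a pendant tree whose top is the stopping point.

Distinct crowns obtained in this way do not overlap, since none contains a stopping point below its top. By Lemmas 5(III) and 6,
$$\text{any } m \text{ of these crowns have total length at most } A(4R+20Hm). \tag{7}$$
An edge carries at most one top with $h=H$ and at most one with $|x|=R$. By (W) there are $O(R/H)$ tops of these two kinds, so their crowns contribute $O(R)$. It remains to bound the corridors and the crowns attached to them.

*Step 2: long crowns.* Call a crown *long* if its length is at least $H^2$. If the long crowns have total length $X$, then (7) gives $X\le4AR+20AX/H$. Hence $X\le8AR$.

Put $\sigma=H^{-3}$, and consider a side edge of a corridor with dip at most $4\sigma$. Follow it and then follow main edges. The weight is constant, so (6) shows that $h'\ge-4\sigma$ all the way to $U$. Descending from height $K+1$ to height $K$ takes length at least $H^3/4$, and this part lies in the crown. Since $X\le8AR$, there are $O(R/H^3)$ such side edges.

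*Step 3: corridors.* Cut the corridors at the side edges just counted. This gives $M=O(R/H^3)$ pieces, inside which every dip exceeds $4\sigma$.

Call a point of a piece *gentle* if it is not a node and $|h'|\le\sigma$ there. Between two gentle points, $wh'$ increases by at most $2\sigma w$, where $w$ is the weight at the upper point. By (B) and (6), the first break between them would contribute more than $(w/2)(4\sigma)$. So there is no such break.

The smallest closed subpath containing the gentle points of a piece is therefore a run $P$, possibly empty. On it $h'$ is monotone, so $|h'|\le\sigma$ throughout. Lemma 5(III) gives
$$\sum_P|P|\le4R+20HM=O(R). \tag{8}$$
Elsewhere on the corridors $|h'|>\sigma$. Since height is monotone on each corridor, these remaining parts have total length $O(H\sigma^{-1}\log R)=O(R/H)$.

*Step 4: crowns attached to corridors.* Call a corridor point *regular* if it lies on one of the runs $P$, at arclength at least $10H^2$ from both ends. The other corridor points form $O(M)$ paths of total length $O(R/H+MH^2)=O(R/H)$. By (W) they include $O(R/H)$ Steiner points. By (7), the crowns attached there contribute $O(R)$.

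Finally, let $S$ be a crown that is not long and has a regular top $s$. Let $Q\subseteq S$ be the run from Lemma 6. Then $x(Q)$ lies in the interval $J=[x(s)-H^2,\,x(s)+H^2]$.

Let $P_s$ be the part of $P$ within arclength $10H^2$ of $s$. By Lemma 5, the projections of its two halves onto $\ell$ each have length at least $5H^2-2H$, and their intersection has length at most $8H$. Both contain $x(s)$, so together they cover $J$.

The height on $P_s$ is at most $h(s)+10H^2\sigma\le2h(s)$, and the height on $Q$ is at most $h(s)$. Applying Lemma 5(II) to $P_s$ and $Q$ gives $|x(Q)|\le16h(s)$. Thus $|Q|\le36h(s)$, and $|S|=O(h(s))$.

To sum these bounds, assign to $s$ the subpath of $P$ of length $h(s)/10$ that starts at $s$. A point $z$ of this subpath satisfies $|zs|\le h(z)/9<g(z)/3$. By Lemma 4, each $z$ belongs to $O(1)$ assigned subpaths. Hence $\sum_s h(s)=O(R)$ by (8). □

## 5 The upper bound on the length

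A connected set of finite length is close to a line at most positions and scales. We use the following precise form of this fact, proved by Jones [9] in the plane and by Okikiolu [10] in $\mathbb R^d$.

Let $\Gamma$ be a compact connected set of length $L$. For a dyadic cube $\Delta$ of side $\lambda(\Delta)$, let $3\Delta$ be the concentric cube with three times the side. Let $\beta(\Delta)$ be the least number such that $\Gamma\cap3\Delta$ lies within distance $\beta(\Delta)\lambda(\Delta)$ of some line. Then
$$\sum_\Delta\beta(\Delta)^2\lambda(\Delta)=O(L). \tag{9}$$

**Theorem 4** *For each $d\ge2$ there is a constant $c_d$ such that, for $n\ge3$, every minimum graded tree in $\mathbb R^d$ satisfies*
$$|T|\le c_d\,\frac{\ln n}{\ln\ln n}\,L.$$
*In particular, this holds for every discounted Steiner tree, whatever the positive values, the rates and the construction order.*

*Proof* Scale so that $L=1$, and let $\Gamma$ be a Steiner minimal tree. Since $T$ lies in the convex hull of $N$, we have $g\le1$ on $T$ and $|T|\le2n$. We may therefore assume that $n$ is large. Choose a power of two $H$ within a factor two of $(\ln n)^{1/(12(d+1))}$, and put $R=H^6$.

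The part of $T$ with $g\le n^{-2}$ has length $O(1)$. Indeed, each of the fewer than $2n$ edges has length at most $2n^{-2}$ in each of $n+1$ balls.

For $a\le1$, the set $\Gamma$ can be covered by $O(1/a)$ balls of radius $a$. By (W), the part of $T$ with $a\le g\le2a$ has length $O(1)$. The part with $g\ge1/(2R)$ thus has length $O(\log R)$.

The rest of $T$ is covered by $O(\ln n/\ln H)$ layers
$$X_\varepsilon=\{z\in T:\ 2\varepsilon<g(z)\le H\varepsilon/2\},$$
where $\varepsilon$ is an integer power of $H/4$ and $4R\varepsilon<1$. For each layer, use the dyadic cubes of side $\lambda=4R\varepsilon$. A cube that meets the layer is within distance $\lambda$ of $\Gamma$, so there are $O(1/\lambda)$ such cubes $\Delta$.

Suppose first that $\beta(\Delta)\le1/(8R)$. The terminals in $3\Delta$ then lie within $\varepsilon/2$ of a line $\ell$. Every point of $X_\varepsilon\cap\Delta$ has its nearest terminal in $3\Delta$, so it lies within $H\varepsilon$ of $\ell$. The points within $\varepsilon$ of $\ell$ contribute length $O(\lambda)$ by (W).

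The other points can be covered by $O(1)$ cylinders about $\ell$, of radius $H\varepsilon$ and half-length $R\varepsilon$, each centred at the projection of one of these points. The concentric cylinders of radius and half-length $2R\varepsilon$ lie in $3\Delta$, because $(H+2\sqrt2R)\varepsilon<\lambda$. Theorem 3 applies with $\varepsilon$ as the unit of length, and gives $|X_\varepsilon\cap\Delta|=O(\lambda)$. These cubes contribute $O(1)$ per layer.

Suppose instead that $\beta(\Delta)>1/(8R)$. Covering $\Delta$ by $O(R^d)$ balls of radius $\varepsilon$ and applying (W) gives
$$|X_\varepsilon\cap\Delta|=O(R^{d-1}\lambda)=O\big(R^{d+1}\beta(\Delta)^2\lambda\big).$$
Different layers use different cubes. By (9), these cubes contribute $O(R^{d+1})$ over all layers together.

Since $R^{d+1}=O(\sqrt{\ln n})$, we conclude that
$$|T|=O\Big(\frac{\ln n}{\ln H}+R^{d+1}\Big)=O\Big(\frac{\ln n}{\ln\ln n}\Big).\qquad\square$$

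**Corollary 1** *The bound of Theorem 4 holds for every greedy tree, in which each $p_i$ is joined by a segment to a nearest point of the tree already built, including points inside edges.*

*Proof* Take a minimum graded tree for $w_i=\varepsilon^i$, where $0<\varepsilon<1$. Reduce the weight of $T_i\setminus T_{i-1}$ to $\varepsilon w_i$, and add a shortest link of weight $w_i$ from $p_i$ to $T_{i-1}$. The network remains feasible, so
$$(1-\varepsilon)(t_i-t_{i-1})\le\operatorname{dist}(p_i,T_{i-1}).$$
Let $\varepsilon\to0$ along a sequence with fixed topology and convergent nodes. The limit is a greedy tree. Thus every input has some greedy tree that satisfies the bound.

To allow arbitrary tie-breaking, let a given greedy tree attach $p_i$ at $q_i$. Move $p_i$ a fraction $\varepsilon_i>0$ of the way towards $q_i$. Its unique nearest point in the preceding part of the given tree is then $q_i$. Choose $\varepsilon_n,\dots,\varepsilon_1$ successively, each sufficiently small. By induction on $i$, every greedy tree on the moved points is as close as we wish, segment by segment, to the given tree. The bound passes to the limit. □

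## 6 Sharpness for equal values

The construction uses rows of increasingly dense points, following Alon and Azar [7]. Their on-line argument relies on later points being unknown. Here all points are known in advance, so we must show that detours towards later rows reduce the NPV.

**Theorem 5** *Fix $C,D>0$, $r>1$ and a value $V_*>0$. For all sufficiently large $n$ there is a planar set of $n+1$ terminals, with $V_1=\dots=V_n=V_*$, such that every tree maximizing the NPV over all designs and orders satisfies*
$$|T|\ge\frac{1}{400}\,\frac{\ln n}{\ln\ln n}\,L.$$
*The same holds for a suitable prescribed order, and when the plane is regarded as a subspace of $\mathbb R^d$.*

*Proof* Let $m$ be the largest multiple of four not exceeding $\ln n/(5\ln\ln n)$, so that $m^{5m}\le n$. Choose the unit of length so that $\delta=1/(2m)$, and put $a_j=m^{-j}$.

For $1\le j\le m$, row $j$ has the $m^j$ sites
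$$(x,y)=(ia_j,\ a_{j+1}),\qquad1\le i\le m^j.$$
At each site place a cluster of $m^{5(m-j)}$ terminals on a horizontal segment of length $m^{-3m}$. This uses at most $n$ terminals. Let $p_0=(0,1)$, and put the spare terminals on a similar segment at $p_0$. If the order is prescribed, take the spare terminals first and then the rows in sequence.

Joining $p_0$ and all sites vertically to the unit interval of the $x$-axis, and adding the cluster segments, shows that $L\le4$. Row $j$ has total value $W_j=V_*m^{5m-4j}$. For large $m$,
$$V_c+\sum_{k>j}W_k\le3W_j/m^4\qquad(1\le j\le m). \tag{10}$$

We show that $|T|\ge m/16$, and may assume that $|T|\le m$. Fix $j$. Let $\tau$ be the first index for which $p_1,\dots,p_\tau$ include terminals from half of the clusters in row $j$.

Choose one such terminal from each of these clusters. Follow its path towards $p_0$ until the path has length $a_j/4$ or reaches $y=a_{j+1}/2$. These $m^j/2$ paths are disjoint, lie in $T_\tau$, and are contained in the strip
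$$a_{j+1}/2\le y<a_j/2. \tag{11}$$

Suppose that at least $m^j/4$ of them reach $y=a_{j+1}/2$. Apply the map $y\mapsto\max(y,a_{j+1})$ to $T$. It increases no length, and it fixes $p_0$, the spare terminals and rows $1,\dots,j$.

Each of these paths has a final part in $\{y\le a_{j+1}\}$, of length $l\le a_j/4$, along which $y$ falls by $a_{j+1}/2$. The image of this part has length $l'$ with $l^2\ge l'^2+a_{j+1}^2/4$. Hence
$$l-l'\ge\frac{a_{j+1}^2}{8l}\ge\frac{a_j}{2m^2}.$$
The map therefore shortens $T_\tau$ by at least $1/(8m^2)$.

Use the image tree to serve the spare terminals and rows $1,\dots,j$ in their original relative order. Attach the later rows afterwards in any way. None of the former terminals is delayed. The clusters of row $j$ that come entirely after $\tau$ have total value $W_j/2$, and each of their terminals is reached after at least $1/(8m^2)$ less construction. The resulting gain in NPV is at least
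$$\frac{W_j}{2}\,e^{-\delta m}\,\frac{\delta}{8m^2}>\frac{W_j}{64m^3}.$$
By (1) and (10), the loss on the later rows and on construction costs is at most $3W_j/m^4$. For $m>192$ this contradicts optimality.

At least $m^j/4$ of the paths therefore have length $a_j/4$, so the strip (11) contains length at least $1/16$. The $m$ strips are disjoint. Thus $|T|\ge m/16\ge mL/64$, which gives the stated bound for large $n$. The argument is unchanged in $\mathbb R^d$. □

In these examples $\delta L\le2/m$ and $V/V_c$ is proportional to $n$. The logarithmic dependence on $V/V_c$ in Theorem 2 is therefore necessary up to a factor of order $\ln\ln(V/V_c)$.

## 7 Conclusion

In the unconstrained model, maximizing NPV lengthens a three-terminal network by less than 12%. With $n$ valued terminals in fixed dimension, the worst-case factor has order $\ln n/\ln\ln n$, and this order is attained even when all values are equal and the construction order is optimized. The constant in Theorem 4 is very large, so Theorems 1 and 2 are the more useful estimates for small mines.

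Three questions remain open. We do not know whether the constant in Theorem 4 can be made independent of the dimension, or whether the same growth rate holds under a gradient constraint. We also do not know whether $|T|/L$ is bounded in terms of $\delta L$ and $V/V_c$ alone when $\delta L\ge1$.
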